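\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\law}{\mathcal L}
\newcommand{\bigO}{\mathcal O}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ttheta}{\tilde\theta}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Memory and Nonlinearity in Constant-Stepsize Stochastic Approximation:\\ A One-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huo, Zhang, Chen and Xie studied nonlinear stochastic approximation with Markovian data and a constant stepsize $\alpha$. Their main results are the geometric ergodicity of the projected iteration and an expansion of its bias into a Markovian, a nonlinear and a compound term. We give short, self-contained proofs of both from one drift identity for a single step of the recursion. The key addition is a metric whose decrease pays for the effect of the projection on two coupled iterates. We obtain the bias expansion under weaker hypotheses, with remainder $\bigO(\alpha^{3/2})$ and no logarithmic factor. We obtain ergodicity at the original rate, after two corrections to the printed statement: a Lipschitz condition on the noise, which the original proof already uses, and a modified stepsize bound for projection radii below $1/10$. Counterexamples show that neither correction can be omitted.
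\end{abstract}

\section{Introduction}

Stochastic approximation (SA) seeks the root $\theta^*$ of a mean field $\bar g(\theta)=\E_{x\sim\pi}[g(\theta,x)]$ from a data stream $(x_k)$ with limiting law $\pi$. With a constant stepsize the update reads $\theta_{k+1}=\theta_k+\alpha g(\theta_k,x_k)$, as in stochastic gradient descent (SGD) and temporal-difference learning. Such iterates keep fluctuating. One therefore asks whether their law converges, and how far the mean of the limit lies from $\theta^*$.

These questions were answered in \cite{DDB} for SGD with independent data, and in \cite{HCX} for linear updates with Markovian data. Huo, Zhang, Chen and Xie \cite{HZCX} allowed nonlinear updates and Markovian data together. Their Theorem~4.1 asserts geometric convergence of the projected chain $(x_k,\theta_k)$ to a unique stationary law. Their Theorem~4.6 identifies the leading bias as $\alpha(b_{\rm m}+b_{\rm n}+b_{\rm c})$, where $b_{\rm c}$ appears only when both features are present.

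\textbf{Our Contributions:~~}
We prove both theorems by applying one elementary identity to three kinds of test function.
\begin{itemize}
\item The squared distance between two coupled iterates gives a one-step contraction, and hence ergodicity (Theorem~\ref{thm:erg}). This replaces the conditioning on a distant past and the two competing Taylor expansions of \cite[Appendix~C]{HZCX}.
\item The function $\|\theta-\theta^*\|^4$ gives the only moment bound we need (Proposition~\ref{prop:mom}). This replaces the induction on moments of \cite[Appendix~B]{HZCX}.
\item A general quadratic polynomial gives the mean and the second moment in one computation (Theorem~\ref{thm:bias}). This replaces the systems of equations for conditional moments of \cite[Appendix~G]{HZCX}.
\end{itemize}
The bias theorem is proved in a stronger form than the original. The ergodicity theorem is false exactly as printed, and Section~\ref{sec:erg} states the two corrections. We use no result of \cite{HZCX}. The only outside tools are textbook facts, such as Kolmogorov's extension theorem, maximal coupling and the triangle inequality for Wasserstein distances.

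\paragraph*{Related work}
The drift identity is the classical Poisson-equation correction of a test function \cite{BMP,KY}. Poisson equations have been used to compute the bias in \cite{LKM,AG,MS}. Our treatment of the projection adapts an idea from the theory of hysteresis operators \cite{BK,Desch,BKS}. Section~\ref{sec:rel} gives details.

\paragraph*{Notations}
We write $\|\cdot\|$ for Euclidean and operator norms, and $\|Z\|_p=(\E\|Z\|^p)^{1/p}$. A prime is a derivative in $\theta$, and a second derivative acts linearly on $\R^d\otimes\R^d$. The law of $Z$ is $\law(Z)$, and $\|\nu-\tilde\nu\|_\TV=\sup_S|\nu(S)-\tilde\nu(S)|$. The Wasserstein-2 distance on $\R^d$ is $W_2$. On $\cX\times\R^d$ it is $\bar W_2$, taken for the metric $(\mathbf 1\{x\ne\tilde x\}+\|\theta-\ttheta\|^2)^{1/2}$. The letter $c$ stands for universal constants. Statement numbers in \cite{HZCX} refer to the arXiv version.

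\section{Problem Setup and Preliminaries}

Let $B=\{\theta\in\R^d:\|\theta\|\le\beta\}$, where $0<\beta\le\infty$ and $\beta\ge2\|\theta^*\|$, and let $\Pi$ be the Euclidean projection onto $B$. The iteration is
\begin{equation}\label{eq:sa}
\theta_{k+1}=\Pi\big[\theta_k+\alpha\big(g(\theta_k,x_k)+\xi_{k+1}(\theta_k)\big)\big].
\end{equation}
Given the history up to time $k$, the state $x_{k+1}$ has law $P(x_k,\cdot)$, and $\xi_{k+1}$ is an independent copy of a random field $\xi$. Both $g$ and $\xi$ are jointly measurable. The first four assumptions are those of \cite{HZCX}.

\begin{assumption}[Uniform Ergodicity]\label{a:mix}
The kernel $P$ on the Borel space $\cX$ has a stationary law $\pi$, and $\sup_x\|P^k(x,\cdot)-\pi\|_\TV\le Rr^k$ for all $k$, where $R<\infty$ and $0\le r<1$.
\end{assumption}

The mixing time $\tau=\tau_\alpha$ is the least $k\ge1$ for which this supremum is at most $\alpha$.

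\begin{assumption}[Smoothness]\label{a:smooth}
For every $x$, the maps $g(\cdot,x)$, $g'(\cdot,x)$ and $g''(\cdot,x)$ are $L_1$-Lipschitz, and $\|g(0,x)\|\le L_1$.\footnote{The factor $\|\theta-\theta'\|$ is missing from the Lipschitz bound displayed in \cite{HZCX}; the text after it confirms this reading. That paper also asks for a third derivative, which we do not need.}
\end{assumption}

\begin{assumption}[Strong Monotonicity]\label{a:mono}
For some $\mu>0$ and all $\theta,\ttheta$, we have $\langle\theta-\ttheta,\bar g(\theta)-\bar g(\ttheta)\rangle\le-\mu\|\theta-\ttheta\|^2$.
\end{assumption}

\begin{assumption}[Noise of Order $p$]\label{a:noise}
For all $\theta$, we have $\E\xi(\theta)=0$ and $\|\xi(\theta)\|_{2p}\le L_2(\|\theta-\theta^*\|+1)$. The covariance $C(\theta)=\E[\xi(\theta)^{\otimes2}]$ has two derivatives of polynomial growth.
\end{assumption}

Put $L=L_1+L_2$, which we may take to be at least $1$. Note that $\mu\le L$. The last assumption is used for ergodicity only.

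\begin{assumption}[Mean-Square Lipschitz Update]\label{a:lip}
For all $x,\theta,\ttheta$,
\[
\|g(\theta,x)+\xi(\theta)-g(\ttheta,x)-\xi(\ttheta)\|_2\le2L\|\theta-\ttheta\|.
\]
\end{assumption}

It holds whenever $\xi$ is $L$-Lipschitz in mean square, in particular when $\xi$ is absent or does not depend on $\theta$. The proof in \cite{HZCX} uses the almost sure form of this bound; see Assumption~6 and the proof of Lemma~C.6 there.

\section{Analytical Challenges and Techniques}

Run two copies of \eqref{eq:sa} on the same data and noise, and let $w_k=\theta_k-\ttheta_k$. The mean field $\bar g$ shrinks $\|w_k\|$, but $g(\cdot,x_k)$ need not. To average over the data, one has to know that $w_k$ changes slowly relative to its own size.

The projection is the obstacle. It never lengthens $w_k$, but it may turn $w_k$ or send it to zero in one step. For instance, two nearby points of $[-\beta,\beta]$ may both be pushed to $\beta$. The estimate $\|w_{k+1}-w_k\|\le8\alpha L\|w_k\|$ of \cite[Lemma~C.6]{HZCX} therefore fails for the projected iteration, to which Appendix~C.3 of that paper applies it.

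\textbf{Our approach:} We use a metric $D$, lying between the Euclidean distance and its double, that satisfies
\[
\|(a-\tilde a)-(\Pi a-\Pi\tilde a)\|\le D(a,\tilde a)-D(\Pi a,\Pi\tilde a).
\]
Any change that the projection makes to $w_k$ thus comes with a drop in $D$ at least as large. Let $\hat g$ solve the Poisson equation for $g$, and let $K$ be its Lipschitz constant. With $w=\theta-\ttheta$, the function
\begin{equation}\label{eq:V}
V(\theta,\ttheta,x)=\|w\|^2+2\alpha\langle w,\hat g(\theta,x)-\hat g(\ttheta,x)\rangle+2\alpha K\,D(\theta,\ttheta)^2
\end{equation}
then contracts in expectation at every step. The second term replaces $g$ by $\bar g$ in the drift. The third term absorbs the error that the projection causes in the second.

\section{Main Results}

\subsection{Weak Convergence of Projected SA}\label{sec:erg}

\begin{thm}[Ergodicity of Projected SA]\label{thm:erg}
Let Assumptions~\ref{a:mix}--\ref{a:lip} hold with $p=1$, let $\beta<\infty$, and let
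\begin{equation}\label{eq:step}
\alpha\tau_\alpha\le\frac{\mu}{(450+18\beta+45/\beta)L^2}.
\end{equation}
Then $(x_k,\theta_k)$ has a unique stationary law $\bar\nu_\alpha$, which is carried by $\cX\times B$. Let $\nu_\alpha$ be its $\theta$-marginal. For every initial law and every $k\ge1$,
\[
W_2(\law(\theta_k),\nu_\alpha)\le\bar W_2(\law(x_k,\theta_k),\bar\nu_\alpha)\le c\Big(\|\theta_0\|_2+\frac{L(1+\|\theta^*\|)}{\mu}\Big)(1-\alpha\mu)^{k/2}.
\]
\end{thm}

The proof is in Appendix~\ref{app:erg}. The conclusion is that of \cite[Theorem~4.1]{HZCX}, with an explicit prefactor and without the restrictions $k\ge2\tau_\alpha$ and $\mu\le1-r$. The hypotheses differ from the printed ones in two ways.
\begin{enumerate}
\item Assumption~\ref{a:lip} is not listed there. Without it, uniqueness can fail for every $\alpha<1$ (Appendix~\ref{app:ex1}).
\item The printed stepsize bound has $940+96\beta$ in place of $450+18\beta+45/\beta$. For $\beta\ge1/10$, condition \eqref{eq:step} admits every stepsize that the printed bound admits. For smaller radii, which are possible only if $\|\theta^*\|<1/20$, we prove the result under \eqref{eq:step} only. No coefficient that stays bounded as $\beta\to0$ can be correct, even for affine $g$ and $\xi=0$ (Appendix~\ref{app:ex2}). We do not claim that $1/10$ or $45/\beta$ is optimal.
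\end{enumerate}

\subsection{Bias Characterization}

In this subsection $(x_\infty,\theta_\infty)$ follows \emph{any} stationary law of \eqref{eq:sa}, and $\beta=\infty$ is allowed. The results thus cover the law of Theorem~\ref{thm:erg}, and also the law that \cite[Theorem~4.3]{HZCX} provides under a minorization condition. We neither use nor reprove that theorem.

\begin{proposition}[Fourth Moment]\label{prop:mom}
There is a universal $c_0>0$ with the following property. If Assumptions~\ref{a:mix}--\ref{a:noise} hold with $p=2$ and $\alpha\tau_\alpha L^2\le c_0\mu$, then $\|\theta_\infty-\theta^*\|_4=\bigO(\sqrt\alpha)$.
\end{proposition}

Constants in $\bigO(\cdot)$ may depend on $d$, $\theta^*$, $\min\{\beta,1\}$ and the constants in Assumptions~\ref{a:mix}--\ref{a:noise}. They do not depend on $\alpha$ or on the stationary law.

Write $g_*=g(\theta^*,\cdot)$, $J=\bar g'(\theta^*)$, $H=\bar g''(\theta^*)$ and $A=(J\otimes I+I\otimes J)^{-1}$. Both $J^{-1}$ and $A$ exist and have norm at most $1/\mu$, because $\langle y,Jy\rangle\le-\mu\|y\|^2$. Let $P^*$ be the time reversal of $P$, so that $\E_\pi[f_1\,Pf_2]=\E_\pi[f_2\,P^*f_1]$. With $\mathbf 1\pi$ denoting the operator $f\mapsto\pi f$, set
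\[
h=(I-P^*+\mathbf 1\pi)^{-1}(P^*-\mathbf 1\pi)g_*.
\]

\begin{thm}[Bias Characterization]\label{thm:bias}
Under the hypotheses of Proposition~\ref{prop:mom},
\[
\E[\theta_\infty]-\theta^*=\alpha(b_{\rm m}+b_{\rm n}+b_{\rm c})+\bigO(\alpha^{3/2}),
\]
where
\begin{align*}
b_{\rm m}&=-J^{-1}\E_\pi[g'(\theta^*,\cdot)h],\\
b_{\rm n}&=\tfrac12J^{-1}HA\big(\E_\pi[g_*^{\otimes2}]+C(\theta^*)\big),\\
b_{\rm c}&=\tfrac12J^{-1}HA\,\E_\pi[g_*\otimes h+h\otimes g_*].
\end{align*}
\end{thm}

The proof is in Appendix~\ref{app:bias}. The three vectors are those of \cite[Theorem~4.6]{HZCX}. That theorem assumes $p=3$ and has the larger remainder $\bigO((\alpha\tau_\alpha)^{3/2})$.

\section{Related Work}\label{sec:rel}

\textbf{Poisson equations and the bias.}
The use of the Poisson equation in SA goes back to M\'etivier and Priouret; see \cite{BMP}, and see \cite{KY} for perturbed Lyapunov functions. Lauand, Kontoyiannis and Meyn \cite{LKM} apply this decomposition to the bias. Allmeier and Gast \cite{AG} expand the time-averaged bias with remainder $\bigO(\alpha^2)$ by comparing generators. They allow the kernel to depend on $\theta$, but assume a finite state space, bounded iterates and four derivatives.

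The closest argument to our Appendix~\ref{app:bias} is that of Madhusudanarao and Singh \cite{MS} for unprojected two-timescale SA on a finite state space. They combine a covariance expansion with a Poisson correction and reach the same order of remainder. Their expansion takes a stationary law with a fourth-moment bound as a hypothesis, for which they give separate sufficient conditions. We claim no novelty for the Poisson approach to the bias. Our version derives the moment bound from the same identity, and includes the projection, the noise $\xi$ and general state spaces.

\textbf{Stationary laws and projections.}
Building a stationary law by starting in the remote past is standard \cite{DF}. Zhang and Xie \cite{ZX} study the small-stepsize limit of the stationary law for contractive SA. Lemma~\ref{lem:proj} is a discrete counterpart of the Lipschitz estimates for the stop operator, which is the continuous-time version of a projected recursion \cite{BK,Desch,BKS}. The idea of tracking the difference of the squared norms of two trajectories comes from that literature. We know of no earlier use of it for SA, and of no other proof of Theorem~\ref{thm:erg} than the argument in \cite{HZCX}. The preprint \cite{Rev} is known to us only by its title, and we make no comparison with it.

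\section{Conclusion}

Ergodicity, the fourth-moment bound and the bias expansion all follow from the drift of a corrected test function over one step. The projection costs one extra term in the Lyapunov function. The sharp dependence of the stepsize bound on a small radius remains to be determined.

\appendix

\section{Proof of Pilot Results}

We take $c_0\le1/450$. Since $\mu\le L$, either stepsize condition then gives $\alpha\tau L\le1/450$. For one step from a fixed $(x_0,\theta_0)$, write
\[
G=g(\theta_0,x_0)+\xi_1(\theta_0),\qquad a=\theta_0+\alpha G,\qquad\theta_1=\Pi a,\qquad Y=\|\theta_0-\theta^*\|+\alpha\|G\|.
\]
If $\theta_0\in B$, then $\|\theta_1-\theta_0\|$ and $\|\theta_1-a\|$ are at most $\alpha\|G\|$, and the points $\theta_0,a,\theta_1$ lie within distance $Y$ of $\theta^*$. With $\sigma=1+\|\theta^*\|$, Assumptions~\ref{a:smooth} and~\ref{a:noise} give
\begin{equation}\label{eq:G}
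\|G\|_{2p}\le L(\|\theta_0-\theta^*\|+\sigma).
\end{equation}

\subsection{The Drift Identity}

Let $\delta_0=2$ and $\delta_j=2\sup_x\|P^j(x,\cdot)-\pi\|_\TV$ for $j\ge1$. The sum $\kappa=\sum_{j\ge0}\delta_j$ is at most $2+2R/(1-r)$ and does not depend on $\alpha$. For a bounded, possibly vector-valued $f$ on $\cX$, we have $\|P^jf-\pi f\|\le\delta_j\sup\|f\|$. Hence
\[
\hat f=\sum_{j\ge0}(P^jf-\pi f)\qquad\text{satisfies}\qquad\hat f-P\hat f=f-\pi f,\qquad\sup\|\hat f\|\le\kappa\sup\|f\|.
\]
For $j\ge1$, the number $\delta_j$ is the norm of $(P-\mathbf 1\pi)^j$ on bounded real functions. Therefore
\begin{equation}\label{eq:delta}
\delta_{j+\tau}\le2\alpha\delta_j\qquad(j\ge0).
\end{equation}
Summing gives $\kappa\le2\tau+2\alpha\kappa$. So $K:=\kappa L$ satisfies $2L\le K\le3\tau L$.

Define $\hat g(\theta,\cdot)$ by taking $f=g(\theta,\cdot)$. The series of derivatives converges uniformly, so it may be differentiated termwise. By linearity of $f\mapsto\hat f$, both $\hat g$ and $\hat g'$ are $K$-Lipschitz in $\theta$, and $\|\hat g(\theta,x)\|\le K(\|\theta-\theta^*\|+\sigma)$.

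\begin{lem}[Drift Identity]\label{lem:drift}
For a differentiable $\psi$, let $u(\theta,x)=\psi'(\theta)\hat g(\theta,x)$. Whenever the expectations exist,
\begin{equation}\label{eq:drift}
\E[(\psi+\alpha u)(\theta_1,x_1)]-(\psi+\alpha u)(\theta_0,x_0)=\alpha\psi'(\theta_0)\bar g(\theta_0)+\E T_1+\alpha\E T_2,
\end{equation}
where $T_1=\psi(\theta_1)-\psi(\theta_0)-\alpha\psi'(\theta_0)G$ and $T_2=u(\theta_1,x_1)-u(\theta_0,x_1)$.
\end{lem}

\begin{proof}
The Poisson equation gives $\E[u(\theta_0,x_1)]-u(\theta_0,x_0)=\psi'(\theta_0)(\bar g(\theta_0)-\E G)$. Multiply by $\alpha$ and add $\E[\psi(\theta_1)-\psi(\theta_0)+\alpha T_2]$ to both sides.
\end{proof}

The same proof applies to a function $\psi(\theta,\ttheta)$ of two copies driven by the same data, with $G$, $\bar g$ and $\hat g$ replaced by the corresponding pairs.

\subsection{Proof of Proposition~\ref{prop:mom}}

Take $\psi(\theta)=\|\theta-\theta^*\|^4$. At distance $t$ from $\theta^*$,
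\[
\|\psi''\|\le12t^2,\qquad|u|\le4Kt^3(t+\sigma),\qquad\|u'\|\le16Kt^2(t+\sigma).
\]
Fix $\theta_0\in B$. Since $\psi(\theta_1)\le\psi(a)$, Taylor's theorem gives
\[
T_1\le6\alpha^2Y^2\|G\|^2,\qquad T_2\le16\alpha KY^2(Y+\sigma)\|G\|.
\]
Put $t=\|\theta_0-\theta^*\|$, $\epsilon=\alpha KL/\mu\le3c_0$ and $z=\sqrt\epsilon\,(t+\sigma)$. Then $\alpha L\le\alpha K\le\sqrt\epsilon\le1$, so \eqref{eq:G} gives $\|Y\|_4\le t+z$ and $\|Y+\sigma\|_4\le2(t+\sigma)$. Using H\"older's inequality for the first bound, we get
\[
\E T_1+\alpha\E T_2\le35\alpha\mu z^2(t+z)^2,\qquad\alpha|u(\theta_0,x_0)|\le4t^3z.
\]
Now apply Young's inequality and $z^4\le8\epsilon^2(t^4+\sigma^4)$. If $c_0$ is small enough, both $35z^2(t+z)^2$ and $4t^3z$ are at most $\frac12t^4+\rho$, where $\rho=c\epsilon^2\sigma^4$. Also $\psi'(\theta_0)\bar g(\theta_0)\le-4\mu t^4$. By \eqref{eq:drift}, the quantity $U_k=(\psi+\alpha u)(\theta_k,x_k)+\rho$ therefore satisfies
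\[
\tfrac12t^4\le U_0\le\tfrac32t^4+2\rho,\qquad\E U_1-U_0\le\alpha\mu(-\tfrac72t^4+\rho)\le\alpha\mu(-U_0+3\rho).
\]
Iterating gives $\E[\psi(\theta_k)\mid x_0,\theta_0]\le2(1-\alpha\mu)^kU_0+6\rho$. If $(x_0,\theta_0)$ is stationary, then for every $N$,
\[
\E\min\{\psi(\theta_\infty),N\}\le\E\min\{2(1-\alpha\mu)^kU_0+6\rho,\,N\}.
\]
Let $k\to\infty$ and then $N\to\infty$. This yields $\E\psi(\theta_\infty)\le6\rho=\bigO(\alpha^2)$. \qed

\section{Proof of Theorem~\ref{thm:erg}}\label{app:erg}

\subsection{Two Deterministic Inequalities}

\begin{lem}\label{lem:four}
Let $f$ be $K_1$-Lipschitz on $\R^d$, with a $K_2$-Lipschitz derivative. For points $y_i,\tilde y_i$ with differences $w_i=y_i-\tilde y_i$,
\[
\|f(y_1)-f(\tilde y_1)-f(y_0)+f(\tilde y_0)\|\le K_1\|w_1-w_0\|+K_2\|w_0\|\|y_1-y_0\|.
\]
\end{lem}

\begin{proof}
Replacing $\tilde y_1$ by $y_1-w_0$ costs at most $K_1\|w_1-w_0\|$. The vector that remains equals $\int_0^1[f'(y_1-tw_0)-f'(y_0-tw_0)]w_0\,dt$.
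\end{proof}

Let $\phi$ be the Huber function: $\phi(a)=\|a\|^2/(2\beta)$ on $B$, and $\phi(a)=\|a\|-\beta/2$ outside $B$. Its gradient is $\Pi a/\beta$, so Lemma~\ref{lem:four} applies to $\phi$ with $K_1=1$ and $K_2=1/\beta$. Define
\[
D(a,\tilde a)=\|a-\tilde a\|+|\phi(a)-\phi(\tilde a)|,\qquad\text{so that}\qquad\|a-\tilde a\|\le D(a,\tilde a)\le2\|a-\tilde a\|.
\]

\begin{lem}\label{lem:proj}
If $y=\Pi a$ and $\tilde y=\Pi\tilde a$, then $\|(a-\tilde a)-(y-\tilde y)\|\le D(a,\tilde a)-D(y,\tilde y)$.
\end{lem}

\begin{proof}
With $\ell=\max\{\|a\|/\beta-1,0\}$ we have $a=(1+\ell)y$ and $\phi(a)=\phi(y)+\ell\beta$. Define $\tilde\ell$ likewise. The claim is trivial if $\ell=\tilde\ell=0$, so by symmetry assume $\ell\ge\tilde\ell$ and $\ell>0$. Then $\|y\|=\beta\ge\|\tilde y\|$, which gives $\langle y,y-\tilde y\rangle\ge0$ and $\phi(y)\ge\phi(\tilde y)$. Since
\[
a-\tilde a=(1+\tilde\ell)(y-\tilde y)+(\ell-\tilde\ell)y,
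\]
we get $\|a-\tilde a\|\ge(1+\tilde\ell)\|y-\tilde y\|$, and hence
\[
D(a,\tilde a)-D(y,\tilde y)\ge\tilde\ell\|y-\tilde y\|+(\ell-\tilde\ell)\beta\ge\|(a-\tilde a)-(y-\tilde y)\|.\qedhere
\]
\end{proof}

\subsection{One-Step Contraction}

\begin{proposition}\label{prop:con}
Let $\gamma=1-\frac43\alpha\mu$. Two runs that start from $\theta_0,\ttheta_0\in B$ and share their data and noise satisfy, for every $x_0$,
\[
\E\|\theta_k-\ttheta_k\|^2\le2\gamma^k\|\theta_0-\ttheta_0\|^2.
\]
\end{proposition}

\begin{proof}
Write $w_i=\theta_i-\ttheta_i$, $D_i=D(\theta_i,\ttheta_i)$ and $\Delta=G-\tilde G$. Let $V_i=V(\theta_i,\ttheta_i,x_i)$, with $V$ as in \eqref{eq:V}. Since $\hat g$ is $K$-Lipschitz and $\|w_i\|\le D_i\le2\|w_i\|$,
\begin{equation}\label{eq:equiv}
\|w_i\|^2\le V_i\le(1+10\alpha K)\|w_i\|^2\le2\|w_i\|^2.
\end{equation}
By the Markov property it suffices to show $\E V_1\le\gamma V_0$.

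Apply Lemma~\ref{lem:drift} to $\psi=\|\theta-\ttheta\|^2$. Then $u=2\langle\theta-\ttheta,\hat g(\theta,x)-\hat g(\ttheta,x)\rangle$ and $V=\psi+\alpha u+2\alpha KD^2$. The first term on the right of \eqref{eq:drift} is at most $-2\alpha\mu\|w_0\|^2$. As $\|w_1\|\le\|w_0+\alpha\Delta\|$, we have $T_1\le\alpha^2\|\Delta\|^2$. Changing the two factors of $u$ in turn, and using Lemma~\ref{lem:four} for $\hat g(\cdot,x_1)$, gives
\begin{equation}\label{eq:T2}
T_2\le2K\|w_1-w_0\|(\|w_1\|+\|w_0\|)+2\alpha K\|w_0\|^2\|G\|.
\end{equation}
By Lemma~\ref{lem:proj}, followed by Lemma~\ref{lem:four} for $\phi$,
\[
\|w_1-w_0\|\le\alpha\|\Delta\|+D(a,\tilde a)-D_1\le D_0-D_1+\alpha Z,\qquad Z:=3\|\Delta\|+\|w_0\|\|G\|/\beta.
\]
Insert this bound and $\|w_1\|+\|w_0\|\le D_1+D_0$ into \eqref{eq:T2}:
\[
T_2\le2K(D_0^2-D_1^2)+2\alpha K\big(Z(D_0+D_1)+\|w_0\|^2\|G\|\big).
\]
In $\E V_1-V_0$, the first term here cancels the increment of $2\alpha KD^2$. What remains is
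\[
\E V_1-V_0\le-2\alpha\mu\|w_0\|^2+\alpha^2\E\|\Delta\|^2+2\alpha^2K\,\E\big[Z(D_0+D_1)+\|w_0\|^2\|G\|\big].
\]
Assumption~\ref{a:lip} gives $\|\Delta\|_2\le2L\|w_0\|$, and \eqref{eq:G} with $\|\theta^*\|\le\beta/2$ gives $\|G\|_2\le L(1+2\beta)$. Hence $\|Z\|_2\le L(8+1/\beta)\|w_0\|$ and $\|D_0+D_1\|_2\le5\|w_0\|$. By Cauchy--Schwarz and $K\ge2L$,
\[
\E V_1-V_0\le\big[-2\alpha\mu+\alpha^2KL(84+4\beta+10/\beta)\big]\|w_0\|^2.
\]
By \eqref{eq:equiv} and $\mu\le L$, we have $(1-\gamma)V_0\le(\frac43\alpha\mu+14\alpha^2KL)\|w_0\|^2$. Adding the last two bounds,
\[
\E V_1-\gamma V_0\le\alpha\big[-\tfrac23\mu+\alpha KL(98+4\beta+10/\beta)\big]\|w_0\|^2.
\]
The bracket is nonpositive by $K\le3\tau L$ and \eqref{eq:step}.
\end{proof}

\subsection{From Contraction to Ergodicity}

\paragraph*{Step 1: Existence.}
Let $\theta_k^{[m]}$ be the iterate at time $k$ of the run started from $0$ at time $m$. All runs share their data and noise. By \eqref{eq:G}, the runs $[j]$ and $[j+1]$ are within $2\alpha L\sigma$ in $L^2$ at time $j+1$. Apply Proposition~\ref{prop:con} from that time and sum over $l\le j<m$. Since $1-\sqrt\gamma\ge\frac23\alpha\mu$,
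\begin{equation}\label{eq:restart}
\|\theta_k^{[l]}-\theta_k^{[m]}\|_2\le s\gamma^{(k-m)/2}\qquad(l\le m\le k),\qquad s:=5L\sigma/\mu.
\end{equation}
This holds for any law of $x_l$. The case $m=k$ reads $\|\theta_k^{[l]}\|_2\le s$.

Now take stationary data, and noise, indexed by $\Z$. By \eqref{eq:restart}, $\theta_k^{[l]}$ has an $L^2$ limit $\theta_k^{[-\infty]}$ as $l\to-\infty$. The limits depend only on the past. They obey \eqref{eq:sa}, because one step is Lipschitz in $L^2$ by Assumption~\ref{a:lip}. The law $\bar\nu_\alpha$ of $(x_k,\theta_k^{[-\infty]})$ does not depend on $k$, so it is stationary.

\paragraph*{Step 2: Rate and uniqueness.}
Take any initial law on $\cX\times B$. Put $q=1-\alpha\mu$ and $m=\tau\lfloor k/(4\tau)\rfloor$. Bernoulli's inequality gives $\gamma\le q^{4/3}$ and $q^{4\tau}\ge\frac12\ge2\alpha$. Consequently
\[
\gamma^{k-m}\le q^k,\qquad(2\alpha)^{m/\tau}\le q^{4m}\le q^{k-4\tau}\le2q^k.
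\]
Let $\lambda$ and $\lambda_\pi$ be the laws of $(x_k,\theta_k^{[m]})$ under the given data and under stationary data. Proposition~\ref{prop:con} and \eqref{eq:restart} give
\[
\bar W_2(\law(x_k,\theta_k),\lambda)\le\|\theta_k-\theta_k^{[0]}\|_2+\|\theta_k^{[0]}-\theta_k^{[m]}\|_2\le(\sqrt2\|\theta_0\|_2+s)q^{k/2},\qquad\bar W_2(\lambda_\pi,\bar\nu_\alpha)\le sq^{k/2}.
\]
The laws $\lambda$ and $\lambda_\pi$ differ only through the law of $x_m$. By \eqref{eq:delta}, the two versions of $x_m$ can be coupled so that they disagree with probability at most $(2\alpha)^{m/\tau}$. Use the same continuation when they agree, and independent continuations otherwise. Given the two states at time $m$, each version of $\theta_k^{[m]}$ has $L^2$ norm at most $s$. Thus
\[
\bar W_2^2(\lambda,\lambda_\pi)\le2q^k(1+4s^2).
\]
As $s\ge1$, the triangle inequality gives $\bar W_2(\law(x_k,\theta_k),\bar\nu_\alpha)\le c(\|\theta_0\|_2+s)q^{k/2}$.

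For a general initial law, apply this bound from time $1$, where $\theta_1\in B$ and $\|\theta_1\|_2\le2\|\theta_0\|_2+s$ by \eqref{eq:G}. Every stationary law is carried by $\cX\times B$, and using it as the initial law shows that it equals $\bar\nu_\alpha$. Finally, $W_2\le\bar W_2$ follows by taking marginals. \qed

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Let $(x_0,\theta_0)$ be stationary, so that $x_0\sim\pi$ and $\theta_0\in B$, and put $e=\theta_0-\theta^*$. Expectations now include this initial randomness. Proposition~\ref{prop:mom} and \eqref{eq:G} give $\|G\|_4=\bigO(1)$ and $\|e\|_4\le\|Y\|_4=\bigO(\sqrt\alpha)$.

\paragraph*{Step 1: Quadratic test functions.}
Fix a polynomial $\psi$ of degree at most two. Then $\psi+\alpha u$ grows at most quadratically, so the left side of \eqref{eq:drift} has mean zero. We evaluate $\E T_1$ and $\E T_2$.

The projection error $\zeta=\theta_1-a$ satisfies $\|\zeta\|\le\alpha\|G\|$. It vanishes unless $\|a\|>\beta$, which forces $Y>\beta/2$. By H\"older's inequality,
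\begin{equation}\label{eq:zeta}
\E[(1+Y)\|\zeta\|]=\bigO\big(\alpha\E[\|G\|Y^3]\big)=\bigO(\alpha^{5/2}).
\end{equation}

Since $\psi$ is quadratic, $T_1=\frac12\alpha^2\psi''G^{\otimes2}+\bigO((1+Y)\|\zeta\|)$. Moreover $\E G^{\otimes2}=\E[g(\theta_0,x_0)^{\otimes2}+C(\theta_0)]$. Replacing $\theta_0$ by $\theta^*$ changes this integrand by $\bigO(\|e\|+\|e\|^2)$. For $C$, this follows from the bound on $C'$ when $\|e\|\le1$, and from quadratic growth otherwise. Therefore
\[
\E T_1=\tfrac12\alpha^2\psi''\Sigma_{\rm n}+\bigO(\alpha^{5/2}),\qquad\Sigma_{\rm n}:=\E_\pi[g_*^{\otimes2}]+C(\theta^*).
\]

Next, $u'(\theta,x)y=\psi''(y\otimes\hat g(\theta,x))+\psi'(\theta)\hat g'(\theta,x)y$. As $\hat g'$ is bounded and Lipschitz, $u'(\theta,x)-u'(\theta^*,x)=\bigO(\|\theta-\theta^*\|)$. Hence
\[
T_2=u'(\theta^*,x_1)(\alpha G+\zeta)+\bigO(\alpha Y\|G\|).
\]
We have $\E[G\mid x_0,\theta_0,x_1]=g_*(x_0)+\bigO(\|e\|)$. With \eqref{eq:zeta} and the symmetry of $\psi''$, this gives
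\[
\E T_2=\alpha\psi'(\theta^*)v+\tfrac12\alpha\psi''\Sigma_{\rm c}+\bigO(\alpha^{3/2}),
\]
where
\[
v:=\E[\hat g'(\theta^*,x_1)g_*(x_0)],\qquad\Sigma_{\rm c}:=\E[g_*(x_0)\otimes\hat g(\theta^*,x_1)+\hat g(\theta^*,x_1)\otimes g_*(x_0)].
\]
Substitute both estimates into \eqref{eq:drift} and divide by $\alpha$:
\begin{equation}\label{eq:master}
\E[\psi'(\theta_0)\bar g(\theta_0)]=-\alpha\psi'(\theta^*)v-\tfrac12\alpha\psi''(\Sigma_{\rm n}+\Sigma_{\rm c})+\bigO(\alpha^{3/2}).
\end{equation}

\paragraph*{Step 2: First and second moments.}
Apply \eqref{eq:master} to the coordinates of $\theta-\theta^*$ and of $(\theta-\theta^*)^{\otimes2}$. In the first case expand $\bar g(\theta_0)=Je+\frac12He^{\otimes2}+\bigO(\|e\|^3)$. In the second use $\bar g(\theta_0)=Je+\bigO(\|e\|^2)$. Since $\E\|e\|^3=\bigO(\alpha^{3/2})$,
\begin{align*}
J\,\E e+\tfrac12H\,\E e^{\otimes2}&=-\alpha v+\bigO(\alpha^{3/2}),\\
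(J\otimes I+I\otimes J)\,\E e^{\otimes2}&=-\alpha(\Sigma_{\rm n}+\Sigma_{\rm c})+\bigO(\alpha^{3/2}).
\end{align*}
Eliminating $\E e^{\otimes2}$ yields
\begin{equation}\label{eq:final}
\E e=\alpha\big(-J^{-1}v+\tfrac12J^{-1}HA\Sigma_{\rm n}+\tfrac12J^{-1}HA\Sigma_{\rm c}\big)+\bigO(\alpha^{3/2}).
\end{equation}

\paragraph*{Step 3: Time reversal.}
By duality, $(P^*-\mathbf 1\pi)^j$ has norm at most $\delta_j$ on $L^1(\pi)$. The inverse that defines $h$ is therefore a convergent Neumann series, and $h=\sum_{j\ge1}(P^*-\mathbf 1\pi)^jg_*$. For bounded real $f$,
\[
\E_\pi[fh]=\sum_{j\ge1}\E_\pi[(P^jf-\pi f)g_*]=\E[\hat f(x_1)g_*(x_0)].
\]
Let $f$ range over the entries of $g'(\theta^*,\cdot)$ and $g_*$. This shows $v=\E_\pi[g'(\theta^*,\cdot)h]$ and $\Sigma_{\rm c}=\E_\pi[g_*\otimes h+h\otimes g_*]$. The three terms in \eqref{eq:final} are thus $b_{\rm m}$, $b_{\rm n}$ and $b_{\rm c}$. \qed

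\section{Counterexamples to the Printed Ergodicity Statement}

These examples justify the corrections in Section~\ref{sec:erg}. The proofs above do not depend on them.

\subsection{Discontinuous Noise}\label{app:ex1}

Let $\cX$ be a single point, $d=1$, $g(\theta)=-\theta$ and $\beta=2$. For $U$ uniform on $[0,1)$, the integer $\lfloor U-\theta\rfloor$ has mean $-\theta$ and variance at most $1/4$. Add an independent symmetric $\{-1,0,1\}$-valued variable that raises the variance to $1$. Call the sum $N(\theta)$, and put $\xi(\theta)=\theta+N(\theta)$.

Then $\E\xi(\theta)=0$, $|\xi|\le2$ and $C\equiv1$, so Assumptions~\ref{a:mix}--\ref{a:noise} hold. For $\alpha<1$ and $|\theta|\le2$ we have $|(1-\alpha)\theta+\alpha\xi(\theta)|\le2$. The projection therefore never acts, and every increment lies in $\alpha\Z$. Each finite set $(\theta_0+\alpha\Z)\cap[-2,2]$ thus carries its own stationary law.

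\subsection{A Small Radius}\label{app:ex2}

Here the projection turns a short chord, while the update stretches it by exactly the length it loses. Identify $\R^2$ with $\mathbb C$ and take $\xi=0$. For a large integer $n$, set
\[
\Lambda=\frac1{2\cos(1/n)-1},\qquad\alpha=\beta=\Lambda-1\sim n^{-2},\qquad v_j=\beta e^{\mathrm ij/n},\qquad w_j=v_{j+1}-v_j.
\]
From $v_{j-1}+v_{j+1}=2\cos(1/n)v_j$ we get $\Lambda v_{j+2}-v_{j+1}=v_j-\Lambda v_{j-1}=\Lambda w_j$.

\emph{The update.} The ordered pairs $p(j,+)=(v_j,v_{j+1})$ and $p(j,-)=(-v_{j+1},-v_j)$ both have difference $w_j$. For $l=j-1,j,j+1$ respectively, $p(l,+)$ is the projection of the pair
\[
(\Lambda v_{j-1},v_j),\qquad(v_j,v_{j+1}),\qquad(v_{j+1},\Lambda v_{j+2}),
\]
whose difference is $(1+\alpha|l-j|)w_j$. Negating and swapping the two entries gives such a pair for $p(l,-)$.

Let $z_j$ be a unit normal to $w_j$, and put $F=|l-j|I-Mz_jz_j^\top$, with $M$ chosen below. Then $(I+\alpha F)w_j=(1+\alpha|l-j|)w_j$. So for any signs $\eta,\tilde\eta$ there is a unique vector $f$ such that $\theta\mapsto\theta+\alpha(F\theta+f)$ sends $p(j,\eta)$ to the above pair for $p(l,\tilde\eta)$. It satisfies $\|f\|\le\Lambda+1+\beta\|F\|$, and flipping both signs negates it.

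\emph{The data.} Mark each integer independently with probability $1/n$. Let $j_k$ be the distance from $k$ to the nearest mark, truncated at $n$, so that $|j_{k+1}-j_k|\le1$. Let $(\eta_k)$ be independent fair signs. The state $x_k$ records $\eta_k$, $\eta_{k+1}$ and the pattern of marks in $[k-n,k+n+1]$. This is a finite Markov chain with $P^{2n+2}(x,\cdot)=\pi$. Define $g(\theta,x_k)=F\theta+f$ for $(j,l,\eta,\tilde\eta)=(j_k,j_{k+1},\eta_k,\eta_{k+1})$.

As $n\to\infty$, the angle $j_k/n$ converges in law to $\min\{1,E\}$, where $E$ is exponential with rate $2$. This limit is not a point mass, so the least eigenvalue of $\E[z_{j_k}z_{j_k}^\top]$ stays bounded away from $0$. A fixed $M$ therefore gives $\E F\preceq-I$ for all large $n$. The sign symmetry gives $\E f=0$, so $\theta^*=0$.

Assumptions~\ref{a:mix}--\ref{a:lip} now hold with $\mu=r=1/2$, $R=2^{2n+2}$ and $L$ independent of $n$, while $\alpha\tau_\alpha=\bigO(1/n)$. Yet each entry of $p(j_k,\eta_k)$ is a function of $x_k$ that solves \eqref{eq:sa}. The two entries never coincide, so they define two different stationary laws.

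\end{document}
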